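# Nearly Instance-Optimal State Certification With Joint Measurements on $t$ Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum state certification one decides, from copies of an unknown state $\rho$, whether $\rho$ equals a known $d$-dimensional state $\sigma$ or is $\varepsilon$-far from it in trace norm. Chen, Li and O'Donnell bounded the cost of this task in terms of the spectrum of $\sigma$ when copies are measured one at a time. How far can their bounds be improved if $t$ copies may be measured together?

We answer this for every $\sigma$, every $t$, and every $\varepsilon$ below an absolute constant, up to $\operatorname{polylog}(d)$ factors in the number of copies and in $\varepsilon$. We treat both adaptive measurements and nonadaptive measurements with shared randomness. Two limits on improvement follow.

First, nonadaptive joint measurements have a threshold. For $t\le\min\{d^{0.99},\sqrt d/\varepsilon^2\}$, certifying the maximally mixed state still takes $\Theta(d^{3/2}/\varepsilon^2)$ copies. The previous lower bound decayed as $t^{-1/4}$ and required very small $\varepsilon$. Second, their "curse of dimensionality" survives every fixed batch size. If $\sigma$ has rank $r$ and $\varepsilon$ is small enough in terms of $\sigma$ and $t$, even adaptive testers need $\widetilde\Omega(\sqrt r\,\|\sigma\|_{2/3}/\varepsilon^2)$ copies, and this is tight for large $t$. The main tool is a bound on the whole spectrum of the Fisher information of a $t$-copy measurement at a two-level state.

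## 1 Introduction

Suppose that a device is meant to prepare a mixed state $\sigma\in\mathbb C^{d\times d}$, and that we hold $N$ copies of the state $\rho$ it really prepares. *State certification* is the task of telling $\rho=\sigma$ from $\|\rho-\sigma\|_1>\varepsilon$. The hardest case is $\sigma=I/d$, called *mixedness testing*. It costs $\Theta(d/\varepsilon^2)$ copies if all of them can be measured jointly [OWr15, BOW19], and $\Theta(d^{3/2}/\varepsilon^2)$ if they are measured one by one [BCL20, CHLL22].

Chen, Li and O'Donnell [CLO22] found how the second bound depends on $\sigma$. If $\sigma$ has rank $r$ and $\varepsilon$ is small compared with its nonzero eigenvalues, the cost is
$$\widetilde\Theta\big(\sqrt r\,\|\sigma\|_{1/2}/\varepsilon^2\big).\tag{1}$$
The factor $\sqrt r$ is present however little weight the small eigenvalues carry. They call this a curse of dimensionality. It has no counterpart in the classical bound, which is governed by the $2/3$-quasinorm [VV17]. It also disappears under unrestricted measurements, where the cost is $\widetilde\Theta(\|\sigma\|_{1/2}/\varepsilon^2)$ [OWa25]. Those measurements act on more and more copies as $\varepsilon$ shrinks. For a tester that can hold only $t$ copies at once, two issues remain.

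**Small Batches.** Wadhwa and Chen [WC26] certify any state with $\widetilde O(d^2/(\sqrt t\,\varepsilon^2)+d/\varepsilon^2)$ copies. This beats randomized single-copy measurements only when $t\gg d$. Their lower bound for nonadaptive testers with shared randomness is $\Omega(d^{3/2}/(t^{1/4}\varepsilon^2))$, for $\varepsilon\lesssim d^{-3/2}t^{-7/4}$. It leaves room for every increase in $t$ to help.

**Dependence on the Spectrum.** The same upper bound shows that a batch size independent of $\varepsilon$, namely $t=d^2$, nearly attains the unrestricted rate in the worst case. It does not say whether this is possible for each individual $\sigma$.

Both are cases of one question:

> *For a given state $\sigma$, how much can joint measurements on $t$ copies improve the bound (1)?*

### 1.1 Our Results

Let $N_t^{\mathsf{na}}(\sigma,\varepsilon)$ and $N_t^{\mathsf{ad}}(\sigma,\varepsilon)$ be the optimal numbers of copies for nonadaptive and adaptive $t$-copy testers (Definition 3.1). Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sigma$, and put $p_k=k\lambda_k$. Define the *gains*
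$$g_t^{\mathsf{na}}(k,a)=\min\{k,\max\{1,ta\}\},\qquad g_t^{\mathsf{ad}}(k,a)=\min\{k,\max\{1,\sqrt{tka}\}\}.$$
Call a pair of indices $k\le n$ *$\varepsilon$-admissible* if $p_kp_n\ge\varepsilon^2$. For such a pair and $\star\in\{\mathsf{na},\mathsf{ad}\}$, set
$$A_{k,n}=\frac{k\,p_k\sqrt n}{\varepsilon^2\sqrt{g_t^\star(k,\lambda_k)}},\qquad C_{k,n}=\frac{k\sqrt{p_kp_n}}{\varepsilon^2},\qquad B_{k,n}=C_{k,n}+\frac{C_{k,n}^2}{t-1},$$
with $B_{k,n}=\infty$ when $t=1$. Reading an empty maximum as zero, let
$$\Phi_t^\star(\sigma,\varepsilon)=\frac1{\varepsilon^2}+\max_{(k,n)\ \varepsilon\text{-admissible}}\min\{A_{k,n},B_{k,n}\}.$$
Throughout, $d\ge2$, $\ell=\lfloor\log_2d\rfloor+1$, and $c>0$ is a sufficiently small absolute constant. In our results, tildes hide only powers of $\ell$.

**Theorem 1.1** (see Theorems 5.1 and 6.1). *For every state $\sigma$, every $t\ge1$, every $0<\varepsilon\le c$, and $\star\in\{\mathsf{na},\mathsf{ad}\}$,*
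$$\ell^{-1}\,\Phi_t^\star(\sigma,120\varepsilon)\ \lesssim\ N_t^\star(\sigma,\varepsilon)\ \lesssim\ \ell^3\,\Phi_t^\star\big(\sigma,\varepsilon/(8\ell^2)\big).$$
*For adaptive testers the factor $\ell^{-1}$ can be dropped.*

As in [VV17], the two sides are evaluated at different accuracies. Here the accuracies differ by a factor $O(\ell^2)$.

The first consequence settles the worst case for nonadaptive testers.

**Corollary 1.2.** *For $0<\varepsilon\le c$, both $N_t^{\mathsf{na}}(I/d,\varepsilon)$ and $\max_\sigma N_t^{\mathsf{na}}(\sigma,\varepsilon)$ equal*
$$\widetilde\Theta\left(\frac d{\varepsilon^2}+\min\left\{\frac{d^2}{\sqrt{d+t}\;\varepsilon^2},\ \frac{d^2}{t\,\varepsilon^4}\right\}\right).$$
*If $\beta>0$ is fixed and $t\le\min\{d^{1-\beta},\sqrt d/\varepsilon^2\}$, then $N_t^{\mathsf{na}}(I/d,\varepsilon)=\Theta_\beta(d^{3/2}/\varepsilon^2)$, with no logarithmic loss.*

The upper bound here is the best of three known algorithms, so the new content is the lower bound. For $\varepsilon\le cd^{-1/4}$, a nonadaptive tester that can entangle $d^{0.99}$ copies saves only a constant factor. At $t=d$ our bound exceeds that of [WC26] by $\widetilde\Omega(d^{1/4})$.

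This threshold is special to nonadaptive testers. For $t=d$ and $\varepsilon\le cd^{-1/4}$, Theorem 1.1 gives $\widetilde\Theta(d^{3/2}/\varepsilon^2)$ without adaptivity and $\widetilde\Theta(d^{5/4}/\varepsilon^2)$ with it. Thus adaptivity helps polynomially in mixedness testing, although it does not help at $t=1$ [CHLL22].

The second consequence describes what becomes of (1).

**Corollary 1.3.** *Let $\sigma$ have rank $r$, and let $0<\varepsilon\le c\min\{\lambda_r,\sqrt{\lambda_r/t}\}$.*

1. *If $t\le1/\lambda_1$, then $N_t^{\mathsf{na}}(\sigma,\varepsilon)=\widetilde\Theta(\sqrt r\,\|\sigma\|_{1/2}/\varepsilon^2)$.*
2. *For every $t$, $N_t^{\mathsf{ad}}(\sigma,\varepsilon)=\widetilde\Omega(\sqrt r\,\|\sigma\|_{2/3}/\varepsilon^2)$.*
3. *If $t\ge r/\lambda_r$, then $N_t^{\mathsf{na}}(\sigma,\varepsilon)=\widetilde O(\sqrt r\,\|\sigma\|_{2/3}/\varepsilon^2)$.*

So at high precision, bounded batches can replace the $1/2$-quasinorm in (1) by the classical $2/3$-quasinorm, but they cannot remove $\sqrt r$. Their remaining overhead over unrestricted measurements is $\sqrt r\,\|\sigma\|_{2/3}/\|\sigma\|_{1/2}$, up to logarithms. This ratio is $1$ for a flat spectrum and can be of order $\sqrt d$.

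**Example 1.4.** The state used in [CLO22] to illustrate the curse is $\sigma=\operatorname{diag}(1-m^{-2},m^{-3},\dots,m^{-3})$, with $m=d-1\ge2$. For $\varepsilon\le c/d$, with or without adaptivity, its copy complexity is
$$\widetilde\Theta\left(\frac1{\varepsilon^2}+\min\left\{\frac{\sqrt d}{\varepsilon^2},\ \frac1{(t-1)d^2\varepsilon^4}\right\}\right).$$
The factor $\sqrt d$ is undiminished until $t\approx d^{-5/2}\varepsilon^{-2}$. No batch size that depends only on $d$ can remove it.

### 1.2 Related Work

**Instance-Optimal Testing.** The classical bounds are due to Valiant and Valiant [VV17]. The quantum bounds of [CLO22] were extended to adaptive single-copy measurements in [CHLL22] and to unrestricted measurements in [OWa25]. These three papers discard spectral mass of order $\varepsilon$ in their lower bounds and $\varepsilon^2$ in their upper bounds. Admissibility of pairs takes the place of both truncations. We take from [CLO22] the use of rectangular off-diagonal perturbations and the reduction to pairs of buckets.

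**Limited Entanglement.** Early lower bounds for $t$-copy mixedness testing appear in [CCHL21]. The closest work is [WC26]. Besides the results above, it contains a nearly tight high-precision bound for testers without shared randomness, an instance-dependent upper bound, and a batched form of the tester of [BOW19]. Our algorithms follow its idea of testing with the unbiased estimators of [PSW25, PSTW25]. Estimating a state and then measuring the estimate is used for purity estimation in [LW26].

**Fisher Information.** Gill and Massar [GM00] bounded the trace of the Fisher information of single-copy measurements. The $t^{3/2}$ growth of this trace underlies the tomography lower bounds of [CLL24, KLMR26]. A trace bound is not enough for Corollary 1.2. The distinction we use, between a Hilbert–Schmidt norm for nonadaptive testers and a product of trace and operator norms for adaptive ones, comes from classical distributed testing [ACLST22]. Interpolation along a path of priors is a standard method, used recently for single-copy measurements in [LW26, Liu26].

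## 2 Overview of Techniques

### 2.1 Lower Bound

Suppose $\sigma$ has a $k$-dimensional eigenspace with eigenvalue $a$, and an $n$-dimensional one with eigenvalue $b<a$, where $k\le n$. We perturb the $k\times n$ block between them.

**A Diffusion of Alternatives.** We rotate the eigenspaces by Brownian motion and move the two eigenvalues so that the state is a martingale. The expected rejection probability then changes at a rate given by its Laplacian in the off-diagonal directions. Every state on the path has the same two-level form. We therefore need only two derivatives of the outcome probabilities at such states. There is no Taylor remainder, and so no restriction linking $\varepsilon$ to $t$.

**The Spectrum of the Fisher Information.** For nonadaptive testers the main term is controlled by $\|J\|_2$, where $J$ is the Fisher information of one batch. In units of $t/a$, the eigenvalues of $J$ are $O(1)$ and their sum is $O(n\,g_t^{\mathsf{ad}})$. These two facts would allow $n\,g_t^{\mathsf{ad}}$ eigenvalues of order one.

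We show that a measurement cannot concentrate its information in this way. Up to logarithms, the $r$ largest eigenvalues sum to at most $n(1+ta)+\sqrt{ta\,nr}$. An operator Cauchy–Schwarz inequality first removes the copy that lies in the $b$-eigenspace. What remains is bounded by a sum of operators, each coupling one copy to an $r$-dimensional register. A matrix Chernoff argument controls this sum, even though the measurement is entangled.

### 2.2 Upper Bound

We test each admissible pair of buckets by estimating a squared Hilbert–Schmidt distance. One can correlate estimates from different batches, at cost about $A_{k,n}$. One can also measure a two-copy observable inside each batch, at cost about $B_{k,n}$. These correspond to the two terms of the Laplacian in the lower bound, which is why the bounds agree.

**Roadmap.** Section 3 fixes notation and quotes two results. Section 4 reduces lower bounds to Fisher information. Section 5 bounds that information and proves the lower bound. Section 6 gives the algorithm, and Appendix A derives the corollaries.

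## 3 Technical Preliminaries

**Notation.** We write $\|\cdot\|_q$ for the Schatten (quasi)norm, also for linear maps on spaces of matrices, and $\langle X,Y\rangle=\operatorname{Tr}(X^\dagger Y)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The operator $X$ acting on copy $i$ is $X^{(i)}$, and $\Gamma(X)=\sum_iX^{(i)}$, summed over the copies at hand.

Let $P,Q$ be mutually orthogonal projectors. Let $\{H_\nu\}$ be an orthonormal basis of the real space $\mathcal T=\{X+X^\dagger:X=PXQ\}$. Computing with matrix units gives
$$T:=\sum_\nu H_\nu\otimes H_\nu=(P\otimes Q+Q\otimes P)\,\mathrm{SWAP},\qquad \sum_\nu H_\nu YH_\nu=\operatorname{Tr}(YQ)P+\operatorname{Tr}(YP)Q.\tag{2}$$

### 3.1 Testing With $t$-Copy Measurements

**Definition 3.1.** A *$t$-copy tester* draws a random seed and splits at most $N$ copies into batches of size at most $t$. It measures the batches in turn, each with an arbitrary POVM. If the tester is *nonadaptive*, the POVMs depend only on the seed. If it is *adaptive*, they may also depend on earlier outcomes. It must accept $\sigma$, and reject every $\rho$ with $\|\rho-\sigma\|_1>\varepsilon$, each with probability at least $2/3$.

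We write outcomes as discrete. For a general POVM, sums become integrals against its trace measure.

**Fact 3.2.** *In both models:*

1. *The quantity $kp/\sqrt{g_t^\star(k,p/k)}$ is nondecreasing in $k$ and in $p$.*
2. *The maximum defining $\Phi_t^\star$ can be restricted to pairs with $p_k\ge p_n$.*
3. *$C_{k,n}\le\min\{A_{k,n},B_{k,n}\}$.*

*Proof.* The quantity in part 1 is $\max\{\sqrt k\,p,\min\{kp,x\}\}$, where $x=k^{3/2}\sqrt{p/t}$ or $x=kp^{3/4}t^{-1/4}$. If $p_k<p_n$, then $(n,n)$ is admissible whenever $(k,n)$ is, and its costs are at least as large. Finally, $\lambda_n\le\lambda_k$ gives $C_{k,n}\le\sqrt{kn}\,p_k/\varepsilon^2\le A_{k,n}$. ∎

### 3.2 Results From Tomography

**Theorem 3.3** ([OWr16, Section 5]). *In weak Schur sampling on $m$ copies of $I/k$, the first row of the Young diagram has expected length at most $m/k+2\sqrt m$.*

**Theorem 3.4** ([PSW25, Theorem 1.4]; [PSTW25, Theorem 1.9]). *There is a measurement on $m$ copies of an unknown state $\tau$ whose Hermitian output $\hat\tau$ has mean $\tau$ and satisfies*
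$$\mathbb E[\hat\tau\otimes\hat\tau]=\tfrac{m-1}m\,\tau\otimes\tau+\tfrac1m(\tau\otimes I+I\otimes\tau)\,\mathrm{SWAP}+\tfrac h{m^2}\,\mathrm{SWAP}-E.$$
*Here $h\le2\sqrt m$, and $E$ is a nonnegative combination of operators $X\otimes X$ with $X$ Hermitian.*

In particular, for Hermitian $H$,
$$\operatorname{Var}\operatorname{Tr}(H\hat\tau)\le\tfrac2m\operatorname{Tr}(\tau H^2)+2m^{-3/2}\|H\|_2^2.\tag{3}$$

## 4 General Lower Bound Framework

### 4.1 Two-Level States

Fix $k\le n$ and put $D=k+n$. A *$(k,n,a,b)$-state* is a state on $\mathbb C^D\oplus\mathbb C|\bot\rangle$ of the form
$$\rho=aP+bQ+(1-ka-nb)\,|\bot\rangle\langle\bot|.$$
Here $P$ is a rank-$k$ projector on $\mathbb C^D$, $Q=I_D-P$, $a>b>0$, and $ka+nb<1$. For a polynomial $f$ on Hermitian matrices, put $\nabla^2f(\rho)=\sum_\nu\partial_{H_\nu}^2f(\rho)$, with $H_\nu$ as in (2).

Let $\{M_z\}$ be a POVM on $m$ copies, and let $q_z=\operatorname{Tr}(M_z\rho^{\otimes m})$. Define the score $S_z\in\mathcal T$, the Fisher information $J$, and the second-order score $\Lambda_z$ by
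$$\langle S_z,H\rangle=\frac{\partial_Hq_z}{q_z},\qquad \langle H,JH\rangle=\mathbb E\langle S_z,H\rangle^2,\qquad \Lambda_z=\frac{\nabla^2q_z}{q_z}.$$
Expectations are over $z\sim q$. Both scores have mean zero, because $\mathcal T$ consists of traceless matrices.

The operators $\omega_z=(\rho^{1/2})^{\otimes m}M_z(\rho^{1/2})^{\otimes m}/q_z$ are states, and $\mathbb E\,\omega_z=\rho^{\otimes m}$. Identify $X=PXQ$ isometrically with $H=(X+X^\dagger)/\sqrt2\in\mathcal T$. Since $\rho^{1/2}H\rho^{1/2}=\sqrt{ab}\,H$, we have
$$\langle S_z,H\rangle=\sqrt{\frac2{ab}}\operatorname{Re}\operatorname{Tr}\big(\omega_z\Gamma(X)\big),\qquad \Lambda_z=\frac2{ab}\operatorname{Tr}\Big(\omega_z\sum_{i<j}T^{(i,j)}\Big).\tag{4}$$

**Lemma 4.1.** *$\|J\|_\infty\le2m/a$, and $\mathbb E\Lambda_z^2\le4m(m-1)kn/(ab)$.*

*Proof.* Apply $|\operatorname{Tr}(\omega_zY)|^2\le\operatorname{Tr}(\omega_zY^\dagger Y)$ to (4) and average over $z$. Cross terms vanish because $\operatorname{Tr}(\rho X)=\operatorname{Tr}(\rho H_\nu)=0$. The remaining terms are $\operatorname{Tr}(\rho X^\dagger X)=b\|X\|_2^2$ and $\operatorname{Tr}(\rho^{\otimes2}T^2)=2ka\cdot nb$. ∎

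### 4.2 A Diffusion of Alternatives

For the rest of this section, $\rho_0$ is a $(k,n,a_0,b_0)$-state with projectors $P_0,Q_0$, and
$$a_0\ge2b_0,\qquad ka_0\ge30\varepsilon,\qquad ka_0\cdot nb_0\ge(30\varepsilon)^2.\tag{5}$$
Let $\mathcal U$ be the set of $(k,n,a,b)$-states with $a_0\le a\le2a_0$, $b_0/2\le b\le b_0$, and $ka+nb=ka_0+nb_0$.

**Lemma 4.2.** *There is a random state $\rho_*\in\mathcal U$ with $\Pr[\|\rho_*-\rho_0\|_1>\varepsilon]\ge1/64$ such that every real polynomial $f$ satisfies*
$$|\mathbb Ef(\rho_*)-f(\rho_0)|\lesssim\frac{\varepsilon^2}{k^2n}\,\sup_{\rho\in\mathcal U}|\nabla^2f(\rho)|.$$

*Proof.* Let $U_s$ be Brownian motion on $U(D)$ started at the identity. Its generator sends $F$ to $\frac12\sum_E\frac{d^2}{du^2}F(e^{iuE}U)|_{u=0}$, where $E$ runs over any orthonormal basis of the Hermitian matrices. Put $P_s=U_sP_0U_s^\dagger$.

To find the generator at a projector $P$, use a basis made of the $H_\nu$ and of matrices commuting with $P$. The map $H\mapsto i[H,P]$ is an isometry of $\mathcal T$. By (2), $\sum_\nu[H_\nu,[H_\nu,P]]=2(DP-kI_D)$. So $P_s$ has generator
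$$\mathcal L=\tfrac12\sum_\nu\partial^2_{H_\nu}-\partial_{DP-kI_D}.\tag{6}$$

Put $\alpha=a_0-b_0\ge a_0/2$ and $s_*=81\varepsilon^2/(\alpha^2k^2n)$. Let $\rho_s$ agree with $\rho_0$ on $|\bot\rangle$, and on $\mathbb C^D$ let it equal
$$\frac{ka_0+nb_0}D\,I_D+\alpha e^{Ds}\Big(P_s-\frac kDI_D\Big).$$
We take $\rho_*=\rho_{s_*}$.

*The path stays in $\mathcal U$.* By (5), $ns_*\le0.36$, so $Ds_*\le1$. For $s\le s_*$, the two eigenvalues of $\rho_s$ on $\mathbb C^D$ satisfy
$$0\le a_s-a_0=\alpha(e^{Ds}-1)\frac nD\le2\alpha ns_*\le a_0,$$
$$0\le b_0-b_s=\alpha(e^{Ds}-1)\frac kD\le2\alpha ks_*\le\frac{324\varepsilon^2}{a_0kn}\le\frac{b_0}2.$$

*The change in $f$.* The explicit dependence on $s$ cancels the drift in (6). Hence
$$\frac d{ds}\mathbb Ef(\rho_s)=\tfrac12\alpha^2e^{2Ds}\,\mathbb E\,\nabla^2f(\rho_s).$$
Integrating up to $s_*$ gives the stated inequality.

*The distance.* Let $y_j(s)=\mathbb E\operatorname{Tr}((Q_0P_s)^j)$. By (6), $y_1'=kn-Dy_1$. Thus $kns/2\le y_1\le kns$ for $s\le s_*$. By (2) and (6),
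$$\mathcal L\operatorname{Tr}\big((Q_0P)^2\big)=2\operatorname{Tr}(Q_0P)\big(\operatorname{Tr}(Q_0Q)+k\big)-2D\operatorname{Tr}\big((Q_0P)^2\big)\le2D\operatorname{Tr}(Q_0P).$$
So $y_2\le Dkns^2\le2k(ns)^2$.

Put $u=ns_*$ and $\xi=\|Q_0P_{s_*}\|_1$. At time $s_*$, the numbers $y_1$ and $y_2$ are the expected sums of the second and fourth powers of the singular values of $Q_0P_{s_*}$. This matrix has rank at most $k$. Hölder's inequality gives
$$\mathbb E\xi\ge y_1^{3/2}y_2^{-1/2}\ge k\sqrt u/4,\qquad \mathbb E\xi^2\le ky_1\le k^2u.$$
By Paley–Zygmund, $\xi\ge k\sqrt u/8$ with probability at least $1/64$. On that event,
$$\|\rho_*-\rho_0\|_1\ge\|Q_0(\rho_*-\rho_0)P_{s_*}\|_1=(a_{s_*}-b_0)\,\xi\ge\alpha k\sqrt u/8=9\varepsilon/8.\qquad∎$$

### 4.3 Nonadaptive and Adaptive Lower Bounds

**Lemma 4.3.** *Consider a $t$-copy tester using $N$ copies. Suppose it accepts $\rho_0$, and rejects each $\rho\in\mathcal U$ with $\|\rho-\rho_0\|_1>\varepsilon$, with probability at least $2/3$. Suppose that at every state in $\mathcal U$, every POVM on $m\le t$ copies satisfies*

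- *$\|J\|_2\le m\sqrt{nG}/a$, if the tester is nonadaptive;*
- *$\operatorname{Tr}J\le mnG/a$, if the tester is adaptive.*

*Then, with $C=k\sqrt{ka_0\cdot nb_0}/\varepsilon^2$,*
$$N\gtrsim\min\left\{\frac{k^2a_0\sqrt n}{\varepsilon^2\sqrt G},\ C+\frac{C^2}{t-1}\right\}.$$

*Proof.* Repeat the tester a constant number of times to make its error at most $1/200$. Its rejection probability $f(\rho)$ is a polynomial, and $\mathbb Ef(\rho_*)-f(\rho_0)\ge1/100$.

Fix the seed and a state $\rho\in\mathcal U$. The probability $q(\mathbf z)$ of a transcript is a product over batches. Let batch $i$ have size $m_i$, scores $S_i$ and $\Lambda_i$, and Fisher information $J_i$. Put $S_{<i}=\sum_{j<i}S_j$. The product rule gives
$$\frac{\nabla^2q(\mathbf z)}{q(\mathbf z)}=\sum_i\Lambda_i+2\sum_i\langle S_i,S_{<i}\rangle.$$
Both sums are martingales under $q$. By Lemma 4.1, the first has second moment at most $4N(\min\{t,N\}-1)kn/(ab)$. The second has second moment $\sum_i\mathbb E\langle S_{<i},J_iS_{<i}\rangle$.

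For a nonadaptive tester the $J_i$ are deterministic. This last quantity then equals
$$\sum_{j<i}\operatorname{Tr}(J_iJ_j)\le\Big(\sum_i\|J_i\|_2\Big)^2\le\frac{N^2nG}{a^2}.$$
For an adaptive tester, Lemma 4.1 bounds it by
$$\sum_i\frac{2m_i}a\sum_{j<i}\mathbb E\operatorname{Tr}J_j\le\frac{2N^2nG}{a^2}.$$

Now $|\nabla^2f(\rho)|$ is at most the average over seeds of $\sum_{\mathbf z}|\nabla^2q(\mathbf z)|$. Cauchy–Schwarz and Lemma 4.2 yield
$$1\lesssim\frac{N\varepsilon^2\sqrt G}{k^2a_0\sqrt n}+\frac{\sqrt{N(\min\{t,N\}-1)}}C.$$
One of the two terms is $\Omega(1)$. If it is the second, then $t\ge2$, $N\gtrsim C$, and $N\gtrsim C^2/(t-1)$. ∎

## 5 Lower Bound for State Certification

**Theorem 5.1.** *For every $\sigma$, $t\ge1$ and $0<\varepsilon\le c$,*
$$N_t^{\mathsf{ad}}(\sigma,\varepsilon)\gtrsim\Phi_t^{\mathsf{ad}}(\sigma,120\varepsilon),\qquad N_t^{\mathsf{na}}(\sigma,\varepsilon)\gtrsim\ell^{-1}\Phi_t^{\mathsf{na}}(\sigma,120\varepsilon).$$

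In Sections 5.1–5.3, fix a $(k,n,a,b)$-state $\rho$ and a POVM on $t$ copies. Let $\phi_1\ge\dots\ge\phi_{2kn}$ be the eigenvalues of its Fisher information $J$. For a complex subspace $V$ of $\{X:X=PXQ\}$, put
$$\kappa(V)=\mathbb E\sup_{X\in V,\ \|X\|_2=1}\big|\operatorname{Tr}(\omega_z\Gamma(X))\big|^2.$$
If $V$ contains the top $r$ eigenvectors of $J$, then (4) gives
$$\phi_1+\dots+\phi_r\le\frac{2}{ab}\,\kappa(V).\tag{7}$$

### 5.1 Removing One Copy

**Lemma 5.2.** *Let $W=QWQ\succeq Q$, with inverse taken on the range of $Q$. There is a random state $\omega'$ of $t-1$ copies, with $\mathbb E\,\omega'=\rho^{\otimes(t-1)}$, such that*
$$\kappa(V)\le tb\operatorname{Tr}(W)\Big(1+\mathbb E\sup_{X\in V,\ \|X\|_2=1}\operatorname{Tr}\big(\omega'\,\Gamma(XW^{-1}X^\dagger)\big)\Big).$$

*Proof.* Fix a unit $X\in V$. For $i\ne j$, let $K_{ij}=(W^{-1/2}X^\dagger)^{(i)}(W^{1/2})^{(j)}$. Then
$$K_{ji}^\dagger K_{ij}=(X^\dagger)^{(i)}X^{(j)},\qquad K_{ij}^\dagger K_{ij}=(XW^{-1}X^\dagger)^{(i)}W^{(j)}.$$
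We have $(K_{ij}-K_{ji})^\dagger(K_{ij}-K_{ji})\succeq0$ and $X^\dagger X\preceq Q\preceq W$. Therefore
$$\Gamma(X)^\dagger\Gamma(X)\preceq\sum_jW^{(j)}\Big(I+\sum_{i\ne j}(XW^{-1}X^\dagger)^{(i)}\Big).$$

Put $w_{z,j}=\operatorname{Tr}(\omega_zW^{(j)})$. When this is nonzero, $\omega'_{z,j}=\operatorname{Tr}_j(\omega_zW^{(j)})/w_{z,j}$ is a state, and it does not depend on $X$. We obtain
$$|\operatorname{Tr}(\omega_z\Gamma(X))|^2\le\sum_jw_{z,j}\Big(1+\operatorname{Tr}\big(\omega'_{z,j}\Gamma(XW^{-1}X^\dagger)\big)\Big).$$
For each $j$, $\sum_zq_zw_{z,j}\omega'_{z,j}=b\operatorname{Tr}(W)\rho^{\otimes(t-1)}$. So we may take $\omega'=\omega'_{z,j}$ with probability $q_zw_{z,j}/(tb\operatorname{Tr}W)$. ∎

### 5.2 The Spectrum of the Fisher Information

The following is our main estimate. Write $\psi(\theta)=e^\theta-1-\theta$.

**Theorem 5.3.** *For all $1\le r\le2kn$ and all $\mu,\theta>0$,*
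$$\phi_1+\dots+\phi_r\le\frac{2t}a\big(n+\sqrt{\mu nr}\big)\Big(1+ta+\frac{\ln r}\theta+\frac{ta\,\psi(\theta)}{\mu\theta}\Big).$$

*Proof.* Let $V$ be the complex span of the top $r$ eigenvectors, with orthonormal basis $X_1,\dots,X_{r'}$, where $r'\le r$. Put
$$R=\sum_\alpha X_\alpha^\dagger X_\alpha,\qquad W=Q+\sqrt{\mu R}.$$
Since $\operatorname{Tr}R=r'$, we have $\operatorname{Tr}W\le n+\sqrt{\mu nr}$. Also $W^{-1}RW^{-1}\preceq Q/\mu$.

On one copy and an auxiliary register $\mathbb C^{r'}$, define the Hermitian operator
$$Z=\sum_{\alpha,\beta}X_\alpha W^{-1}X_\beta^\dagger\otimes|\beta\rangle\langle\alpha|.$$
The order of the indices in $|\beta\rangle\langle\alpha|$ matters for the norm bound below. For a unit vector $x\in\mathbb C^{r'}$ and $X=\sum_\alpha x_\alpha X_\alpha$, we have $\langle x|Z|x\rangle=XW^{-1}X^\dagger$. The operator $Z$ is supported on the range of $P\otimes I$, so it commutes with $\rho\otimes I$.

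*Norm.* For a vector $v=\sum_\alpha v_\alpha\otimes|\alpha\rangle$, put $F_{ijl}=\sum_\alpha(v_\alpha)_i(X_\alpha W^{-1/2})_{jl}$. Then
$$|\langle v|Z|v\rangle|=\Big|\sum_{i,j,l}F_{ijl}\overline{F_{jil}}\Big|\le\sum_i\Big\|\sum_\alpha(v_\alpha)_iX_\alpha W^{-1/2}\Big\|_2^2\le\|v\|^2.$$
Hence $\|Z\|_\infty\le1$.

*Moments.* Write $\mathcal E(Y)=\operatorname{Tr}_1((\rho\otimes I)Y)$, which is a positive map. With $x$ and $X$ as above,
$$\langle x|\mathcal E(Z)|x\rangle=a\operatorname{Tr}(XW^{-1}X^\dagger)\le a,$$
$$\langle x|\mathcal E(Z^2)|x\rangle=a\sum_\gamma\operatorname{Tr}\big(X_\gamma W^{-1}X^\dagger XW^{-1}X_\gamma^\dagger\big)=a\operatorname{Tr}\big(X^\dagger X\,W^{-1}RW^{-1}\big)\le\frac a\mu.$$
Since $e^{\theta Z}\preceq I+\theta Z+\psi(\theta)Z^2$, it follows that
$$\|\mathcal E(e^{\theta Z})\|_\infty\le\exp\big(a\theta+a\psi(\theta)/\mu\big).$$

*Many copies.* We use the iteration of Ahlswede and Winter [AW02]. Let $Z_i$ be $Z$ acting on copy $i$ and on a common auxiliary register. Put
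$$\Theta_m=\operatorname{Tr}\Big((\rho^{\otimes m}\otimes I)\,e^{\theta\sum_{i\le m}Z_i}\Big)=\operatorname{Tr}\exp\sum_{i\le m}\big((\ln\rho)^{(i)}+\theta Z_i\big).$$
The equality holds because $\rho^{\otimes m}\otimes I$ commutes with every $Z_i$. Split off the last summand by the Golden–Thompson inequality, and trace out copy $m$. This gives $\Theta_m\le\Theta_{m-1}\|\mathcal E(e^{\theta Z})\|_\infty$, with $\Theta_0=r'$.

For the state $\omega'$ of Lemma 5.2 and any unit $x$, Jensen's inequality gives
$$\exp\Big(\theta\operatorname{Tr}\big(\omega'\Gamma(XW^{-1}X^\dagger)\big)\Big)\le\operatorname{Tr}\big((\omega'\otimes|x\rangle\langle x|)\,e^{\theta\sum_iZ_i}\big)\le\operatorname{Tr}\big((\omega'\otimes I)\,e^{\theta\sum_iZ_i}\big).$$
The right side does not depend on $x$, and its expectation is $\Theta_{t-1}$. By Jensen's inequality again,
$$\mathbb E\sup_X\operatorname{Tr}\big(\omega'\Gamma(XW^{-1}X^\dagger)\big)\le\frac{\ln\Theta_{t-1}}\theta\le\frac{\ln r}\theta+ta+\frac{ta\,\psi(\theta)}{\mu\theta}.$$
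Lemma 5.2 and (7) finish the proof. ∎

### 5.3 Hilbert–Schmidt Norm and Trace

**Corollary 5.4.** *Let $L=1+\ln(2kn)$.*

1. *$\|J\|_2\lesssim L\,(t/a)\sqrt{n\,g_t^{\mathsf{na}}(k,a)}$.*
2. *If $ta\le2D^{-\beta}$ for some $\beta>0$, then $\|J\|_2=O_\beta(t\sqrt n/a)$.*
3. *$\operatorname{Tr}J\lesssim(tn/a)\,g_t^{\mathsf{ad}}(k,a)$.*

*Proof.* Suppose the last factor in Theorem 5.3 is at most $K$ for all $r\le2kn$. Together with Lemma 4.1, this gives
$$\phi_r\le\frac{2t}a\Big(\min\Big\{1,\frac{Kn}r\Big\}+K\sqrt{\frac{\mu n}r}\Big).$$
Squaring and summing over $r$,
$$\|J\|_2^2\lesssim\frac{t^2n}{a^2}\,(K+K^2\mu L).\tag{8}$$

For part 1, put $h=L+ta$, $\theta=L/h$ and $\mu=taL/h^2$. Since $\theta\le1$, we have $\psi(\theta)\le\theta^2$, and we may take $K=3h$. Then $K+K^2\mu L\lesssim L^2\max\{1,ta\}$. Lemma 4.1 also gives $\|J\|_2^2\le8kn\,t^2/a^2$. Take the smaller bound.

For part 2, put $\theta=(\beta/2)\ln D$ and $\mu=D^{-\beta/2}$. Then $\ln r/\theta\le4/\beta$ and $ta\,\psi(\theta)/\mu\le2$. So $K$ and $\mu L$ are both $O_\beta(1)$ in (8).

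For part 3, apply Lemma 5.2 with $W=Q$ and with $V$ the whole space. Now $XX^\dagger$ is a mixture of projectors $|u\rangle\langle u|$ with $u$ in the range of $P$. Decompose the space of $t-1$ copies according to which copies lie in this range, and apply Schur–Weyl duality to those copies. On the component with a given Young diagram, the eigenvalues of $\Gamma(|u\rangle\langle u|)$ count the entries equal to $1$ in semistandard tableaux of that shape. They are therefore at most the length of the first row.

Thus $\Gamma(XX^\dagger)\preceq O$, where the observable $O$ reports this length and does not depend on $X$. Under $\rho^{\otimes(t-1)}$, the number of copies in the range of $P$ has mean at most $tka$, and these copies are maximally mixed there. By Theorem 3.3 and concavity,
$$\mathbb E\operatorname{Tr}(\omega'O)=\operatorname{Tr}(\rho^{\otimes(t-1)}O)\le ta+2\sqrt{tka}.$$
So $\operatorname{Tr}J\le(2tn/a)(1+ta+2\sqrt{tka})$. This proves part 3 when $ta\le k$. When $ta>k$ we have $g_t^{\mathsf{ad}}=k$, and Lemma 4.1 suffices. ∎

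### 5.4 Corner Case

We also need the following standard bound.

**Lemma 5.5.** *For $\varepsilon\le c$, certifying any $\sigma$ takes $\Omega(1/\varepsilon^2)$ copies, even with unrestricted measurements.*

*Proof.* Fidelity is multiplicative over copies. So it suffices to find a state at distance at least $2\varepsilon$ from $\sigma$ whose fidelity with $\sigma$ is $1-O(\varepsilon^2)$.

If $\lambda_1\le3/4$, some set of eigenvalues has sum $x\in[1/4,3/4]$. Rescale this set to have sum $x+\varepsilon$, and its complement to have sum $1-x-\varepsilon$.

If $\lambda_1>3/4$, let $U$ rotate the plane of the top two eigenvectors by an angle $\vartheta$ with $\sin\vartheta=2\varepsilon$. Then $\|U\sigma U^\dagger-\sigma\|_1=2(\lambda_1-\lambda_2)\sin\vartheta\ge2\varepsilon$. The fidelity is at least $|\operatorname{Tr}(\sigma U)|^2\ge\cos^2\vartheta$. ∎

### 5.5 Putting Everything Together

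*Proof of Theorem 5.1.* Lemma 5.5 accounts for the term $1/\varepsilon^2$ and for the pair $(1,1)$. By Fact 3.2, it remains to consider a $120\varepsilon$-admissible pair with $n\ge2$ and $p_k\ge p_n$. Then $p_k\ge120\varepsilon$.

Put $k'=\max\{1,\lfloor k/2\rfloor\}$ and $n'=n-k'$, so that $k/3\le k'\le n/2\le n'$. Let $P_0$ project onto the first $k'$ eigenvectors of $\sigma$, and $Q_0$ onto the next $n'$. Let $\rho_0$ be the corresponding $(k',n',a_0,b_0)$-state, with $a_0=\lambda_k$ and $b_0=\lambda_n/2$. Condition (5) holds, since $k'a_0\ge p_k/3$ and $n'b_0\ge p_n/4$.

The operator $\sigma-a_0P_0-b_0Q_0$ is positive semidefinite and nonzero. Consider the channel that tests for $|\bot\rangle$ and, on finding it, prepares the normalization of this operator. It sends each $\rho\in\mathcal U$ to $\sigma+(\rho-\rho_0)$. Applying it to every copy turns a tester for $\sigma$ into a tester as in Lemma 4.3.

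The gains are nondecreasing in $t$, $k$ and $a$, and doubling $a$ at most doubles them. By Corollary 5.4, Lemma 4.3 therefore applies with $G\asymp g_t^{\mathsf{ad}}(k,\lambda_k)$ for adaptive testers. For nonadaptive testers it applies with $G\asymp\ell^2g_t^{\mathsf{na}}(k,\lambda_k)$. The resulting bounds are $N\gtrsim\min\{A_{k,n},B_{k,n}\}$ and $N\gtrsim\min\{A_{k,n}/\ell,B_{k,n}\}$, respectively. ∎

## 6 State Certification Algorithm

**Theorem 6.1.** *For every $\sigma$, $t\ge1$ and $0<\varepsilon\le1$, in both models,*
$$N_t^\star(\sigma,\varepsilon)\lesssim\ell^2\log(2\ell)\;\Phi_t^\star(\sigma,\varepsilon'),\qquad\text{where }\varepsilon'=\varepsilon/(8\ell^2).$$

In this section, admissibility and the quantities $A,B,C$ are evaluated at $\varepsilon'$. We write $\Delta=\rho-\sigma$.

### 6.1 Bucketing

For each power of two $k\le d$, let $P_k$ project onto eigenvectors $k,\dots,\min\{2k-1,d\}$ of $\sigma$. There are $\ell$ such buckets. The projector $P_k$ has rank at most $k$, and $P_k\sigma P_k\preceq\lambda_kP_k$. In particular, $\operatorname{Tr}(\sigma P_k)\le p_k\le1$. Put $\Delta_{k,k}=P_k\Delta P_k$, and for $k<n$ put $\Delta_{k,n}=P_k\Delta P_n+P_n\Delta P_k$.

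**Definition 6.2.** Let $k\le n$ be an admissible pair of powers of two, and let $\delta=\varepsilon'/\sqrt k$. A *block test* for this pair accepts $\sigma$ with probability at least $2/3$. With the same probability, it rejects every $\rho$ satisfying
$$\|\Delta_{k,n}\|_2\ge\delta,\qquad\operatorname{Tr}(\rho P_k)\le4p_k,\qquad\operatorname{Tr}(\rho P_n)\le4p_n.$$

Until Section 6.4, fix such a pair. Write $P=P_k$, $Q=P_n$, and $p=\max\{p_k,p_n\}\ge\varepsilon'$. Let $\Pi$ project onto the sum of the ranges of $P$ and $Q$. Under both hypotheses, $\operatorname{Tr}(\rho\Pi)\le8p$.

### 6.2 Correlating Different Batches

If $Y,Y'$ are independent random vectors, each with mean $y$ and covariance $\Sigma$, then
$$\mathbb E\langle Y,Y'\rangle=\|y\|^2,\qquad\operatorname{Var}\langle Y,Y'\rangle=2\langle y,\Sigma y\rangle+\|\Sigma\|_2^2.\tag{9}$$
Our first subroutine is the random-basis test of [BCL20, CLO22], applied to a block of small trace.

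**Lemma 6.3.** *There is a nonadaptive single-copy block test using $O(p\sqrt n/\delta^2)$ copies.*

*Proof.* Let $u_1,\dots,u_D$ be a Haar-random basis of the range of $\Pi$, where now $D=\operatorname{rank}\Pi\le2n$. For Hermitian $M$ on this range, put $h=(\operatorname{Tr}M)^2+\operatorname{Tr}M^2$. The usual Haar moment formulas give
$$\mathbb E(u_1^\dagger Mu_1)^2=\frac h{D(D+1)},\qquad\mathbb E(u_1^\dagger Mu_1)^4\le\frac{24h^2}{D^2(D+1)^2}.$$

Put $y_i=u_i^\dagger\rho u_i$, $y_i^0=u_i^\dagger\sigma u_i$, and $\zeta=\|y-y^0\|_2$. Under the alternative, $\mathbb E\zeta^2\ge\delta^2/(D+1)$ and $\mathbb E\zeta^4\le24(\mathbb E\zeta^2)^2$. So $\zeta^2\ge\zeta_0^2:=\delta^2/(2D+2)$ with probability at least $1/96$. Under both hypotheses, Markov's inequality gives $\|y\|_2\lesssim p/\sqrt D$ except with probability $10^{-3}$.

Measure two groups of $N$ copies in this basis, with $I-\Pi$ as an extra outcome. The empirical vectors $\hat y,\hat y'$ have covariance at most $\operatorname{diag}(y)/N$. Reject if $\langle\hat y-y^0,\hat y'-y^0\rangle>\zeta_0^2/2$.

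Take $N$ to be a large multiple of $p\sqrt n/\delta^2$, so that $\|y\|_2/N$ is a small multiple of $\zeta_0^2$. By (9) and Chebyshev's inequality, the rejection probability is at most $1/400$ under the null and at least $1/200$ under the alternative. A constant number of repetitions separates these. ∎

**Lemma 6.4.** *In both models there is a $t$-copy block test using*
$$O\Big(t+\frac{p\sqrt n}{\delta^2\sqrt{g_t^\star(k,p/k)}}\Big)\text{ copies.}$$

*Proof.* Write $g=g_t^\star(k,p/k)$. By Lemma 6.3 we may assume $g>1$. In particular, $tp>1$. Put $\gamma=\sqrt{p/t}\le p$.

*An estimator.* Measure $\{\Pi,I-\Pi\}$ on each copy of a batch. If $m$ copies give the first outcome, apply Theorem 3.4 to them and output $\hat\rho=(m/t)\hat\tau$. If $m=0$, output zero. Then $\mathbb E\hat\rho=\Pi\rho\Pi$. Since $m$ is binomial, (3) and the law of total variance give, for Hermitian $H=\Pi H\Pi$,
$$\operatorname{Var}\operatorname{Tr}(H\hat\rho)\le\frac3t\operatorname{Tr}(\rho H^2)+\frac{2\sqrt{t\operatorname{Tr}(\rho\Pi)}}{t^2}\|H\|_2^2\lesssim\frac{\operatorname{Tr}(\rho H^2)+\gamma\|H\|_2^2}t.\tag{10}$$

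*Weights.* A large eigenvalue of $Q\rho Q$ could inflate this variance. We therefore let the diagonal blocks contribute to the signal too. Define the self-adjoint map
$$\mathcal F(H)=\Pi H\Pi-\big(1-\sqrt{k/n}\big)QHQ,$$
and put $\eta=\|\mathcal F\Delta\|_2\ge\|\Delta_{k,n}\|_2$.

For the analysis, choose bases of the ranges of $P$ and $Q$ that diagonalize $P\rho P$ and $Q\rho Q$. Put $x_i=\rho_{ii}$. Then $\mathcal F$ multiplies entry $(i,j)$ by $\sqrt{w_{ij}}$, where $w_{ij}=k/n$ if both indices belong to $Q$, and $w_{ij}=1$ otherwise. Let $\mathcal R$ multiply entry $(i,j)$ by $w_{ij}(x_i+x_j)$. Since $\Pi\rho\Pi\preceq2\operatorname{diag}(x)$,
$$\operatorname{Tr}\big(\rho(\mathcal FH)^2\big)\le\langle H,\mathcal RH\rangle.\tag{11}$$

The row sum $\sum_jw_{ij}^2$ is at most $2n$ for every $i$, and at most $2k$ for $i$ belonging to $Q$. Hence $\|\mathcal F^2\|_2^2\lesssim kn$ and $\operatorname{Tr}(\mathcal R\mathcal F^2)\lesssim np$. Writing $\rho=\sigma+\Delta$, we also get
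$$\|\mathcal R\|_2^2\lesssim n\|P\rho P\|_2^2+k\|Q\rho Q\|_2^2\lesssim nk\lambda_k^2+n\eta^2\le np^2/k+n\eta^2.\tag{12}$$

Let $N$ be a multiple of $t$. Average $\hat\rho$ over $N/t$ batches to get $\bar\rho$, and put $Y=\mathcal F(\bar\rho-\sigma)$. Its mean is $\mathcal F\Delta$. By (10) and (11), its covariance is at most $O(1/N)\,\mathcal S$, where $\mathcal S=\mathcal R+\gamma\mathcal F^2$. In each model we now build a statistic $Z$ with
$$\mathbb EZ=\eta^2,\qquad\operatorname{Var}Z\lesssim\eta^2\,v/N+(v/N)^2.\tag{13}$$

*Nonadaptive statistic.* Let $Z=\langle Y,Y'\rangle$ for an independent copy $Y'$ of $Y$. By (9), we may take $v=\|\mathcal S\|_2\lesssim\|\mathcal R\|_2+\gamma\sqrt{kn}$. Note that $\gamma\sqrt{kn}=p\sqrt n\,(tp/k)^{-1/2}$.

*Adaptive statistic.* Measure the observable $\mathcal FY$ on each of $N$ fresh copies. Let $Z$ be the average outcome minus $\operatorname{Tr}(\sigma\,\mathcal FY)$. Given $Y$, its mean is $\langle Y,\mathcal F\Delta\rangle$, and by (11) its variance is at most $\langle Y,\mathcal RY\rangle/N$. Therefore
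$$\operatorname{Var}Z\lesssim\eta^2\|\mathcal S\|_\infty/N+\operatorname{Tr}(\mathcal R\mathcal S)/N^2.$$
Since $\gamma\le p$, we may take $v=\|\mathcal R\|_2+\sqrt{\gamma np}$. Note that $\sqrt{\gamma np}=p\sqrt n\,(tp)^{-1/4}$.

*The test.* Put $v_0=p\sqrt{n/g}$. In both cases (12) gives $v\lesssim v_0+\sqrt n\,\eta$. Also $\sqrt n\,\delta\le v_0$, because $p\ge\sqrt k\,\delta$. If $N\ge Kv_0/\delta^2$, then $v/N\lesssim(\delta^2+\delta\eta)/K$. For a large constant $K$, (13) and Chebyshev's inequality show that the threshold $\delta^2/2$ distinguishes $\eta=0$ from $\eta\ge\delta$. ∎

### 6.3 Correlating Copies Within a Batch

The next test restricts the observable of [BOW19] to one block.

**Lemma 6.5.** *For $t\ge2$ there is a nonadaptive $t$-copy block test using $O(p/\delta^2+B_{k,n})$ copies.*

*Proof.* Let $\{H_\nu\}$ be an orthonormal basis of $\{X+X^\dagger:X=PXQ\}$, and let $T=\sum_\nu H_\nu\otimes H_\nu$. Then $T^2=P\otimes Q+Q\otimes P$ if $k<n$, and $T^2=P\otimes P$ if $k=n$. In both cases $\operatorname{Tr}(\rho^{\otimes2}T^2)\lesssim p_kp_n$.

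Put $C=C_{k,n}=\sqrt{p_kp_n}/\delta^2\ge1$ and $m=\min\{t,\lceil C\rceil+1\}$. On each batch of $m$ copies, measure
$$O=\binom m2^{-1}\sum_{i<j}\sum_\nu\big(H_\nu-\operatorname{Tr}(\sigma H_\nu)I\big)^{(i)}\big(H_\nu-\operatorname{Tr}(\sigma H_\nu)I\big)^{(j)}.$$
Write $\overline H=H-\operatorname{Tr}(\rho H)I$, $\overline T=\sum_\nu\overline{H_\nu}\otimes\overline{H_\nu}$, and $\eta=\|\Delta_{k,n}\|_2$. Then
$$O=\eta^2I+\frac2m\sum_i\overline{\Delta_{k,n}}^{\,(i)}+\binom m2^{-1}\sum_{i<j}\overline T^{(i,j)}.$$

These summands are orthogonal for the semi-inner product $\operatorname{Tr}(\rho^{\otimes m}X^\dagger Y)$. Centering is an orthogonal projection in each tensor factor, so it does not increase the corresponding seminorm. Thus the average outcome over $N/m$ batches has mean $\eta^2$ and variance
$$O\Big(\frac{p\eta^2}N+\frac{p_kp_n}{N(m-1)}\Big).$$
The threshold $\delta^2/2$ works once $N$ is a large multiple of $p/\delta^2+C^2/(m-1)+m$. This is $O(p/\delta^2+B_{k,n})$. ∎

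### 6.4 Putting Everything Together

*Proof of Theorem 6.1.* Write $\Phi=\Phi_t^\star(\sigma,\varepsilon')$. We first show that every admissible pair of buckets has a block test using $O(\Phi)$ copies.

Choose $j\in\{k,n\}$ with $p_j=p$. The pairs $(j,n)$ and $(j,j)$ are admissible. By Fact 3.2, the test of Lemma 6.4 costs $O(t+A_{j,n})$. For $t\ge2$, the test of Lemma 6.5 costs $O(C_{j,j}+B_{j,n})$, and $C_{j,j}\le\Phi$.

If $t=1$ or $t\le A_{j,n}$, the cheaper available test costs $O(\Phi)$. Otherwise $t\ge2$ and $t>A_{j,n}\ge C_{j,n}$. Then $B_{j,n}\le3C_{j,n}\le3\Phi$, and we use Lemma 6.5.

Put $\bar p_k=\max\{p_k,\varepsilon'^2\}$. The algorithm has two parts, run on separate copies.

1. Measure $O(\log(2\ell)/\varepsilon'^2)$ copies with $\{P_k\}$. Reject if some outcome $k$ has frequency above $2\bar p_k$.
2. For each admissible pair of buckets, run its block test $O(\log(2\ell))$ times. Reject if a majority of the runs for some pair reject.

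It accepts if neither part rejects. It uses the stated number of copies, and it is nonadaptive whenever the block tests are. By Chernoff bounds and a union bound, it accepts $\sigma$ with probability at least $2/3$.

Now suppose $\|\Delta\|_1>\varepsilon$. If $\operatorname{Tr}(\rho P_k)>4\bar p_k$ for some $k$, part 1 rejects with probability at least $2/3$. Otherwise, use $\|P_k\rho P_n\|_1\le\sqrt{\operatorname{Tr}(\rho P_k)\operatorname{Tr}(\rho P_n)}$. It shows that every pair satisfies $\|\Delta_{k,n}\|_1\le8\sqrt{\bar p_k\bar p_n}$.

By the triangle inequality, some pair has $\|\Delta_{k,n}\|_1>\varepsilon/\ell^2=8\varepsilon'$. For this pair, $\bar p_k\bar p_n>\varepsilon'^2$. Both factors are at most $1$, so both exceed $\varepsilon'^2$. Hence $\bar p_k=p_k$, $\bar p_n=p_n$, and the pair is admissible. Since $\Delta_{k,n}$ has rank at most $2k$, we have $\|\Delta_{k,n}\|_2\ge\varepsilon'/\sqrt k$. Part 2 then rejects with probability at least $2/3$. ∎

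## Appendix A. Deferred Proofs

**Proof of Corollary 1.2.** Every state has $p_k\le1$. By Fact 3.2, each $A_{k,n}$ and $B_{k,n}$ is at most its value for $\sigma=I/d$ and $k=n=d$. That pair is admissible, and in the nonadaptive model
$$A_{d,d}\asymp\frac d{\varepsilon^2}+\frac{d^2}{\sqrt{d+t}\,\varepsilon^2},\qquad B_{d,d}=\frac d{\varepsilon^2}+\frac{d^2}{(t-1)\varepsilon^4}.$$
Replacing $t-1$ by $t$ changes $\min\{A_{d,d},B_{d,d}\}$ by at most a constant factor, including at $t=1$. Theorem 1.1 gives the first claim.

For the second claim, repeat the proof of Theorem 5.1 with $k=n=d$. The two-level states there have $D=d$ and $a\le2/d$, so $ta\le2D^{-\beta}$. Part 2 of Corollary 5.4 allows $G=O_\beta(1)$ in Lemma 4.3. Since $t\le\sqrt d/\varepsilon^2$, we get $N=\Omega_\beta(d^{3/2}/\varepsilon^2)$. The single-copy tester of [BCL20] matches this. ∎

**Proof of Corollary 1.3.** At both accuracies in Theorem 1.1, the admissible pairs are exactly those with $k\le n\le r$. Each of them has $B_{k,n}\ge A_{k,n}$, because
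$$\frac{C_{k,n}^2}{t\,A_{k,n}}\ge\frac{k\sqrt n\,\lambda_n}{t\varepsilon^2}\ge1.$$
So at those accuracies,
$$\varepsilon^2\,\Phi_t^\star=1+\sqrt r\,\max_{k\le r}\frac{k^2\lambda_k}{\sqrt{g_t^\star(k,\lambda_k)}}.$$
If $t\le1/\lambda_1$, every nonadaptive gain is $1$. Every gain is at most $k$, with equality if $t\ge r/\lambda_r$. The three claims now follow from
$$\max_kk^{1/q}\lambda_k\le\|\sigma\|_q\le(1+\ln d)^{1/q}\max_kk^{1/q}\lambda_k,$$
for $q=1/2$ and $q=2/3$, together with $\|\sigma\|_q\ge1$. ∎

**Calculation for Example 1.4.** The pair $(1,1)$ and all pairs with $k\ge2$ have $A_{k,n}\lesssim1/\varepsilon^2$. Among the remaining pairs, $(1,d)$ has the largest costs. It is $120\varepsilon$-admissible when $\varepsilon\le c/d$. Its gain is $1$ in both models, so $A_{1,d}\asymp\sqrt d/\varepsilon^2$ and $C_{1,d}\asymp1/(d\varepsilon^2)$. Theorem 1.1 gives the stated rate. ∎
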